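\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Sq}{\mathit{Sq}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\DValue}{\textnormal{\textsc{DValue}}}
\newcommand{\EValue}{\textnormal{$\exists$\textsc{Value}}}
\newcommand{\ENash}{\textnormal{$\exists$\textsc{Nash}}}
\newcommand{\problem}[3]{\par\medskip\noindent\begin{tabular}{l p{9.5cm}}
\multicolumn{2}{l}{#1}\\ \hline Input:&#2\\ Output:&#3\end{tabular}\par\medskip}

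\title{\ENash{} for polygon games is $\Sigma^1_1$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a polygon game two players each name a number in $[0,1]$, and a Boolean combination of linear inequalities settles who wins. We show that for rational coefficients it is $\Sigma^1_1$-complete to decide whether the game has a mixed equilibrium, and $\Pi^0_1$-complete to decide whether it has a value. This holds as soon as oblique edges of two different steepnesses are allowed; with only one, both problems are EXP-complete. When the edges slide with parameters and real coefficients are allowed, the sets of parameters at which an equilibrium exists are exactly the analytic sets. In particular, having an equilibrium is not a Borel property of the game.
\end{abstract}

\section{Preliminaries}

Ianovski \cite{Ianovski} proved that \DValue{} for Boolean games is EXP-complete, using goal formulae whose main work is to add and compare numbers named by the players. Here we keep addition and comparison, give each player a single number, and remove the bound on how many digits it has. The minimax theorem is lost in the process, as Sion and Wolfe \cite{SionWolfe} showed with a game of this kind that also allows draws. Before asking for the solution of such a game, then, one must ask whether there is a solution. We determine how hard that question is.

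Much is known about sufficient conditions. A bounded semicontinuous payoff on the square guarantees a value \cite{Glicksberg}, and \cite{DasguptaMaskin,Reny} give conditions under which a discontinuous game has an equilibrium. The win--lose games in which \emph{every subgame} has a value are characterised in \cite{Holzman}, extending \cite{HLM}. Existence can also be restored by admitting finitely additive strategies \cite{KPS}. On the negative side, the classical undecidability results \cite{Rabin,Jones} concern alternating moves over the integers, and the universality theorems for finite games \cite{Datta,VigeralViossat} stay within the semialgebraic sets. Our results concern one simultaneous move on the unit square, with ordinary mixed strategies.

\begin{definition}
A \emph{polygon game} is given by a Boolean combination $\gamma$ of inequalities $ax+by\le c$. Player One picks $x\in[0,1]$ while Player Two picks $y\in[0,1]$. One wins if $\gamma(x,y)$ holds, and Two wins otherwise. The set $W$ of points of the square at which One wins is the \emph{winning region}. Unless we say otherwise, the coefficients are rational and written in binary.

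Let $S$ be a finite set of non-zero rationals. The game is an \emph{$S$-game} if each of its lines $ax+by=c$ is horizontal, is vertical, or has its slope in $S$. The \emph{steepness} of a slope is its absolute value.
\end{definition}

A strategy is a countably additive Borel probability measure on $[0,1]$. What a strategy guarantees is measured by
$$\lo(\mu)=\inf_y\mu\{x:(x,y)\in W\},\qquad \hi(\nu)=\sup_x\nu\{y:(x,y)\in W\}.$$
The lower and upper values are $\lv=\sup_\mu\lo(\mu)$ and $\uv=\inf_\nu\hi(\nu)$. Always $\lv\le\uv$, and the game \emph{has a value} if the two agree. A pair $(\mu,\nu)$ is an \emph{equilibrium} if $\lo(\mu)=\hi(\nu)$. We study three problems.

\problem{\DValue}{A polygon game and a rational $v$.}{Whether $\lv\ge v$.}
\problem{\EValue}{A polygon game.}{Whether the game has a value.}
\problem{\ENash}{A polygon game.}{Whether the game has an equilibrium.}

\begin{definition}
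A \emph{family} is a polygon game in which the right-hand sides $c$ are affine functions of a parameter $\theta\in(0,1)^k$. Its \emph{existence set} consists of those $\theta$ at which the game has an equilibrium.
\end{definition}

We need the following results from logic. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich}, every recursively enumerable relation on $\NN$ can effectively be written as $\exists\overline{n}\,P(\,\cdot\,,\overline{n})=0$ for an integer polynomial $P$. Hence it is $\Pi^0_1$-complete to decide whether a polynomial has no root in natural numbers.

Let $D=\{0,1\}^k$, so that a binary expansion of $\theta\in(0,1)^k$ is an infinite word over $D$. A set $A\subseteq(0,1)^k$ is $\Sigma^1_1$ if there is a decidable set $T$ of pairs of finite sequences such that
\begin{equation}\label{eq:normal}
\theta\in A\iff
\begin{array}{l}
\text{some binary expansion $\beta$ of $\theta$ and some $\alpha\in\NN^\NN$}\\
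\text{satisfy $(\beta|\ell,\alpha|\ell)\in T$ for every $\ell\ge0$.}
\end{array}
\end{equation}
Here $\alpha|\ell$ is the prefix of length $\ell$. If $T$ is arbitrary we get the \emph{analytic} sets, which are the projections of Borel sets. The following facts are standard \cite{Moschovakis,Rogers}.
\begin{itemize}
\item Applying existential quantifiers over sequences of reals to an arithmetical condition gives a $\Sigma^1_1$ condition.
\item Every analytic subset of $(0,1)^k$ is a section of a $\Sigma^1_1$ subset of $(0,1)^{k+1}$. Some $\Sigma^1_1$ subset of $(0,1)$ is not Borel.
\item It is $\Sigma^1_1$-complete to decide whether a decidable tree on $\NN$ has an infinite path; this is \eqref{eq:normal} with $k=0$. Some decidable tree has infinite paths, none of them hyperarithmetical.
\end{itemize}

\subsection{Sampling a strategy}

The upper bounds all come from replacing a strategy by a finite list of moves. This is a familiar use of bounded VC dimension (compare \cite{HLM}), and on an interval quantiles will do.

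\begin{lemma}\label{lem:upper}
\DValue{} and \EValue{} are in $\Pi^0_1$, and \ENash{} is in $\Sigma^1_1$. The existence set of a family with real coefficients is analytic, and that of a family with rational coefficients is $\Sigma^1_1$.
\end{lemma}
\begin{proof}
Suppose $\gamma$ has fewer than $m$ inequalities. Then every horizontal or vertical section of $W$ is a union of at most $m$ disjoint intervals.

Every strategy $\mu$ is the image of Lebesgue measure under a non-decreasing $q:(0,1)\to[0,1]$, and the values of $q$ at the rationals determine $\mu$. Let $\mu^N$ be uniform on the list $q(\frac{2j-1}{2N})$, $1\le j\le N$. The preimage of an interval under $q$ is an interval, so $\mu$ and $\mu^N$ differ by at most $1/N$ on every interval. Thus $|\lo(\mu)-\lo(\mu^N)|\le m/N$, and likewise for $\hi$.

The uniform distribution on a list $x_1,\dots,x_N$ guarantees a multiple of $1/N$. That it guarantees a given multiple is a first-order statement of linear arithmetic about $x_1,\dots,x_N,\theta$. Quantifier elimination turns this into a Boolean combination of linear inequalities, effectively so for rational coefficients. We can therefore compute the best guarantee of a list of length $N$, and with it $\lv$ and $\uv$ to within $m/N$. This places $\lv\ge v$ and $\lv=\uv$ in $\Pi^0_1$.

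An equilibrium exists if and only if there are two non-decreasing maps $\QQ\cap(0,1)\to[0,1]$, describing $\mu$ and $\nu$, such that
$$\hi(\nu^N)-\lo(\mu^N)\le 2m/N\quad\text{for all }N.$$
This condition on the maps and on $\theta$ is Borel, and it is arithmetical for rational coefficients. The remaining assertions follow.
\end{proof}

\subsection{Games from inequalities}

We will design games by writing down conditions on the distribution function of Player One.

\begin{definition}
A \emph{system} consists of unknown functions $F_1,\dots,F_n$, a positive integer \emph{budget} $B$, and finitely many \emph{constraints}
\begin{equation}\label{eq:constraint}
\sum_{j\ge1} c_jF_{i_j}(a_jy+b_j)\ge c_0\quad\text{for all }y\in I.
\end{equation}
The sum is finite, the $c_j$ are integers, the $a_j,b_j$ are rational, and $I$ is a closed interval with rational endpoints on which every $a_jy+b_j$ lies in $[0,1]$. We call the $a_j$ \emph{multipliers}. A system may also have parameters $\theta_l$, which occur only in terms $c_jF_{i_j}(\theta_l)$ of multiplier $0$.

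A \emph{candidate} is a tuple of non-decreasing functions on $[0,1]$ with $F_i(0)=0$ and $\sum_iF_i(1)\le B$. A \emph{weak solution} is a candidate satisfying the constraints. A \emph{solution} is a continuous weak solution.
\end{definition}

When $I$ is not mentioned it is $[0,1]$. An equation with rational coefficients abbreviates two constraints. A \emph{signed unknown} abbreviates the difference of two unknowns. It always has bounded variation, and it can be set to any continuous function of bounded variation vanishing at $0$, at a cost to the budget equal to that variation.

\begin{lemma}\label{lem:game}
Fix $s\in S$, and take a system in which every non-zero multiplier $a$ has $s/a\in S$. We can construct an $S$-game, with winning region open in the square, such that:
\begin{enumerate}
\item[(a)] Two has a finitely supported strategy $\nu$ with $\hi(\nu)=1/2$.
\item[(b)] One has a strategy $\mu$ with $\lo(\mu)\ge1/2$ if and only if the system has a solution.
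\item[(c)] If $\lv=1/2$, the system has a weak solution.
\item[(d)] If for every $\eta>0$ some continuous candidate satisfies all constraints up to an error of $\eta$, then $\lv=1/2$.
\end{enumerate}
A system with parameters gives a family, and these statements hold at each $\theta$. The construction takes polynomial time if $B$ and the $c_j$ are written in unary.
\end{lemma}
\begin{proof}
Give each $F_i$ a copy $F_i'$, add the constraints $F_i(y)\ge F_i'(y)$ and $F_i'(y)\ge F_i(y)$, and double the budget. Add also the trivial constraint $0\ge0$. None of this affects the hypotheses or conclusions. From now on $n$ and $B$ refer to the enlarged system.

Player One names an index $i\in\{0,\dots,n\}$ and a point $t\in(0,1)$. The index $0$ belongs to no unknown and absorbs unused budget. Player Two names a constraint \eqref{eq:constraint} and a point $y\in I$. The \emph{score} is the integer
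$$H=B\sum_{j:\,i_j=i}c_j\chi_j-c_0,$$
where $\chi_j$ is the indicator of $t<a_jy+b_j$ if $c_j>0$, and of $t\le a_jy+b_j$ otherwise. Ties thus go against One, and $H$ is lower semicontinuous in $(t,y)$.

To turn scores into probabilities we use the looping interval game of \cite{Ianovski}. Fix a positive integer $N$ bounding $|H|$. One also names a residue $p$ modulo $2N$, Two names a residue $p'$, and One wins if
$$(p-p')\bmod 2N<N+H.$$
If either residue is uniform and independent of everything else, One wins with probability $1/2+\mathbb{E}H/(2N)$.

Now place the moves on two axes. For each pair $(i,p)$ take a translate of $(0,1)$, with coordinate $t$. For each constraint and each $p'$ take a translate of the closed interval $sI$, with coordinate $sy$. On each axis the intervals are disjoint. An unused point of One loses against everything, and an unused point of Two loses against every used point of One. Unused points are weakly dominated, so we may assume they are not played.

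The line $t=a_jy+b_j$ is now vertical or has slope $s/a_j$. The winning region is a union of open vertical strips with finitely many relatively closed sets removed, so it is open. Shrinking both axes by a common factor fits the game into the unit square.

For (a), Two names the trivial constraint and a uniform residue.

A continuous candidate gives One a strategy: he names $i\ge1$ and a point $t\le z$ with probability $F_i(z)/B$, names $0$ with the remaining probability, and picks $p$ uniformly. The expected score is the left side of \eqref{eq:constraint} minus the right side. This proves (d) and one direction of (b).

Conversely, suppose $\lo(\mu)\ge1/2-\eta$. Let $F_i(z)$ be $B$ times the probability that One names $i$ and a point $t\le z$. These functions form a right-continuous candidate. Letting Two use a uniform residue, we find that
\begin{equation}\label{eq:ties}
\sum_{c_j>0}c_jF_{i_j}\big((a_jy+b_j)-\big)+\sum_{c_j<0}c_jF_{i_j}(a_jy+b_j)\ge c_0-2N\eta,
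\end{equation}
where the sums are over $j\ge1$, $F(z-)$ is the left limit and $F(0-)=0$. Since $F(z-)\le F(z)$, every constraint holds up to $2N\eta$. A bounded sequence of monotone functions has a pointwise convergent subsequence (Helly's selection theorem), so letting $\eta\to0$ proves (c).

If $\eta=0$ the constraints hold exactly, and \eqref{eq:ties} for the copies gives
$$F_i(y-)\ge F_i'(y)\ge F_i'(y-)\ge F_i(y).$$
So the functions are also left-continuous, which completes (b).
\end{proof}

A second steepness lets us use arbitrarily small multipliers.

\begin{lemma}\label{lem:powers}
Let $s,s'\in S$ with $|s|<|s'|$, and put $\kappa=s/s'$. A game or family as in Lemma~\ref{lem:game} can be constructed, without the time bound, for every system in which $I=[0,1]$ throughout and the multipliers lie in $\{0,1,\kappa,\kappa^2,\dots\}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:game} permits the multipliers $0$, $1$ and $\kappa$. Consider a term $F(g(y))$, where $g$ is affine with slope $\kappa^j$ and $j\ge2$. Choose a rational interval of length $|\kappa|$ between $g([0,1])$ and $[0,1]$, and let $g_1$ be the affine map of slope $\kappa$ from $[0,1]$ onto it. Then $g=g_1\circ g_2$, where $g_2$ maps $[0,1]$ into itself with slope $\kappa^{j-1}$.

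Add an unknown $F^*$ and the equation
$$F^*(y)=\pm\big(F(g_1(y))-F(g_1(0))\big),$$
the sign being that of $\kappa$. Replace $F(g(y))$ by $F(g_1(0))\pm F^*(g_2(y))$. Keep the old budget condition as a constraint on the old unknowns, and double the budget.

The right side of the equation is non-decreasing and at most $F(1)$. So every continuous candidate of the old system extends to one of the new system with the same errors. Every weak solution of the new system restricts to a weak solution of the old. We repeat until no higher powers remain.
\end{proof}

The next lemma converts a question about the size of $\lv$ into a question about the existence of a value. It uses the well-known game of naming the larger number.

\begin{lemma}\label{lem:bid}
Let $S\neq\emptyset$. From an $S$-game $G$ with $\lv(G)\le1/2$ we can construct, in polynomial time, an $S$-game that has a value if and only if $\lv(G)=1/2$.
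\end{lemma}
\begin{proof}
Each player names a bit, together with either a move of $G$ or a \emph{bid} in $(0,1)$.
\begin{itemize}
\item If Two moves in $G$, then One wins when he bids, and when he moves in $G$ and wins there.
\item If Two bids, then One wins when the bits agree and he either moves in $G$ or makes a strictly higher bid.
\end{itemize}
Place the moves in the square as in Lemma~\ref{lem:game}, stretching the bids of Two by some $s\in S$ and leaving the slopes of $G$ unchanged.

The upper value is $1/2$. Indeed, Two holds One to $1/2$ by bidding with a random bit. Against any fixed strategy of Two, a random bit and a bid tending to $1$ give One at least $1/2$ in the limit.

If $\lv(G)=1/2$, then moving in $G$ with a random bit shows that the lower value is $1/2$ as well. In general, suppose One bids with probability $p$. A random bit and a bid tending to $1$ hold him to $(1-p)/2$ in the limit, and moves in $G$ hold him to $p+\lv(G)$. Averaging these bounds with weights $2/3$ and $1/3$ shows that the lower value is at most $(1+\lv(G))/3$. This is below $1/2$ whenever $\lv(G)$ is.
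\end{proof}

\subsection{Talking about words}\label{sec:words}

Throughout this subsection $S$ has two steepnesses, and $\kappa$ is as in Lemma~\ref{lem:powers}. We show how a system can read a number as an infinite word and compute with it. The tools are self-similar functional equations in the manner of de Rham \cite{deRham}, and weighted automata \cite{SalomaaSoittola}.\footnote{Using a game on the square to force a self-similar strategy is an old idea. It appears in Gross's game with a rational payoff function whose solution is the Cantor distribution; see \cite{Karlin}.}

Let $\Lambda$ be a finite alphabet, and let $\rho<1/|\Lambda|$ be an even power of $\kappa$. Choose rational maps $f_\sigma(y)=\rho y+b_\sigma$, for $\sigma\in\Lambda$, that send $[0,1]$ to pairwise disjoint subintervals of $[0,1]$. For a word $w=\sigma_1\dots\sigma_n$ and a function $F$ write
$$f_w=f_{\sigma_1}\circ\dots\circ f_{\sigma_n},\qquad F[w]=F(f_w(1))-F(f_w(0)).$$
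The empty word is $\varepsilon$. The intervals $f_w([0,1])$ with $|w|=n$ are disjoint, so $\sum_{|w|=n}|F[w]|$ is at most the variation of $F$. If $F$ is non-decreasing, then also $\sum_\sigma F[w\sigma]\le F[w]$.

The map $\omega\mapsto\lim_nf_{\omega|n}(0)$ embeds $\Lambda^\NN$ in $[0,1]$. An atomless probability measure $\pi$ on infinite words therefore has a continuous distribution function $F$, and $F[w]$ is the probability of the prefix $w$.

\begin{definition}
A \emph{register machine} has a vector of registers with a rational initial value $z_\varepsilon$. For each letter $\sigma$ it has a rational affine update map and a rational \emph{output polynomial} $R_\sigma$. We write $z_w$ for the registers after reading $w$.
\end{definition}

Let $\Phi(z)$ be the vector of all monomials in the registers up to the largest degree of an output polynomial. Each $R_\sigma$ is a linear form in $\Phi$. An affine update acts linearly on $\Phi$, by a matrix $M_\sigma$. Thus $\Phi(z_w)=M_w\Phi(z_\varepsilon)$, where $M_w=M_{\sigma_n}\cdots M_{\sigma_1}$.

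We use the $\ell_1$ norm and its operator norm. Call a rational $\lambda\in(0,1)$ a \emph{discount} if
$$\lambda^{|w|}\|M_w\|\le C\,2^{-|w|}\quad\text{for all }w,$$
for a given constant $C$. Every small enough $\lambda$ is a discount with $C=1$. The output of the machine on an infinite word is
$$\out(\omega)=\sum_{n\ge0}\lambda^nR_{\omega_{n+1}}(z_{\omega|n}).$$
The series converges uniformly, so $\out$ is continuous.

\begin{lemma}\label{lem:machine}
Let $F$ be an unknown with $F(1)=1$, and take a register machine with a discount $\lambda$. There are equations in $F$ and new signed unknowns $V$, with multipliers $0$, $1$ and $\rho$, such that:
\begin{enumerate}
\item[(i)] In every weak solution, the number
$$\out(F)=\sum_{w,\sigma}\lambda^{|w|}R_\sigma(z_w)F[w\sigma]$$
equals a fixed rational linear combination of values of $V$ at rational points.
\item[(ii)] For every continuous non-decreasing $F$ with $F(0)=0$ and $F(1)=1$, the equations are satisfied by a continuous $V$ with $V(0)=0$ and variation at most $2C\|\Phi(z_\varepsilon)\|$.
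\end{enumerate}
\end{lemma}
\begin{proof}
Let $V$ be a vector with one entry for each monomial. The equations are
$$V(y)=\Phi(z_\varepsilon)F(y)+\lambda\sum_\tau M_\tau\big(V(f_\tau(y))-V(f_\tau(0))\big).$$
Subtract the instance $y=f_u(0)$ from the instance $y=f_u(1)$. This gives $V[u]=\Phi(z_\varepsilon)F[u]+\lambda\sum_\tau M_\tau V[\tau u]$ for every word $u$. Iterating from $u=\sigma$,
$$V[\sigma]=\sum_{|w|<n}\lambda^{|w|}\Phi(z_w)F[w\sigma]+\lambda^n\sum_{|w|=n}M_wV[w\sigma].$$
The last term has norm at most $C2^{-n}$ times the variation of $V$, so it vanishes in the limit. Applying the linear form of $R_\sigma$ to $V[\sigma]$ and summing over $\sigma$ gives $\out(F)$, which proves (i).

For (ii), put
$$V(y)=\sum_w\lambda^{|w|}\Phi(z_w)\big(F(f_w(y))-F(f_w(0))\big).$$
The terms with $|w|=n$ vanish at $0$ and have total variation at most $C2^{-n}\|\Phi(z_\varepsilon)\|$. So $V$ is continuous and obeys the stated bound. In the equation, $\Phi(z_\varepsilon)F(y)$ supplies the term of the empty word, and the summand for $\tau$ supplies the terms of the words ending in $\tau$.
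\end{proof}

We may therefore use $\out(F)$ in constraints. If the numbers $F[w]$ are the prefix probabilities of a measure $\pi$, then $\out(F)=\int\out\,d\pi$.

Lastly, a parameter enters a system as a position, and we will need it as a quantity.

\begin{lemma}\label{lem:square}
There are equations in two unknowns, with multipliers $1$ and $\rho$, whose only bounded solution is $\Id(y)=y$ and $\Sq(y)=y^2$.
\end{lemma}
\begin{proof}
Cover $[0,1]$ by finitely many rational subintervals $[b,b+\rho]$. For each of them require
$$\Id(b+\rho y)=b+\rho\,\Id(y),\qquad \Sq(b+\rho y)=b^2+2b\rho\,\Id(y)+\rho^2\Sq(y).$$
The stated functions satisfy these equations. For any bounded solution, $\sup|\Id(y)-y|$ is at most $\rho$ times itself, so it is zero. Then $\sup|\Sq(y)-y^2|$ is at most $\rho^2$ times itself, so it is zero too.
\end{proof}

\section{Main result}

\begin{theorem}\label{thm:analytic}
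Suppose $S$ contains slopes of two different steepnesses, and let $A\subseteq(0,1)^k$.
\begin{enumerate}
\item $A$ is the existence set of a family of $S$-games with rational coefficients if and only if $A$ is $\Sigma^1_1$.
\item $A$ is the existence set of a family of $S$-games with real coefficients if and only if $A$ is analytic.
\end{enumerate}
The family can be chosen so that at every $\theta$ the winning region is open, the value is $1/2$, and Two has a finitely supported optimal strategy. In the first case it can be computed from a program for the set $T$ in \eqref{eq:normal}.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} shows that the conditions are necessary. An analytic set is a section of a $\Sigma^1_1$ set, and fixing one parameter of a rational family gives a family with real coefficients. So it suffices to construct a rational family from a decidable $T$ as in \eqref{eq:normal}. We allow $k=0$.

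Player One will have to produce a random word that spells out a witness $\alpha$, in unary. If there is no witness he can still stall, by beginning a numeral and never finishing it. There are only countably many ways to stall, however, so a strategy that stalls has an atom, and atoms lose because ties go against him. This is the idea behind Hurewicz's theorem that the uncountable compact sets form a non-Borel analytic set \cite{Hurewicz}.

\medskip\noindent\emph{The words.}
Number the elements of $D$ from $1$ to $2^k$, and code a finite word over $D$ by reading it in base $2^k+1$. Code finite sequences of natural numbers in any effective way. In both codings let $0$ stand for the empty sequence. Let $\Step(m,u,u')$ say that, for some $\ell$:
\begin{itemize}
\item $u$ codes a sequence $\alpha$ of length $\ell$, and $u'$ codes an extension of $\alpha$ by one entry;
\item $m$ codes a word $\beta$ of length at least $\ell$, and $(\beta|\ell,\alpha)\in T$.
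\end{itemize}
This relation is decidable. Hence we can find an integer polynomial $P$ with
$$\Step(m,u,u')\iff\exists n_1,\dots,n_{d-1}\in\NN\quad P(m,u,n_1,\dots,n_{d-1},u')=0.$$
By adding a variable we arrange that $d\ge2$ and that $P$ does not depend on $n_1$.

Our alphabet is $\Lambda=D\times\{+,\#\}$, so an infinite word $\omega$ has two tracks. The first is a binary expansion of a point $\xi(\omega)\in[0,1]^k$. The second reads
$$+^{n_1}\,\#\,+^{n_2}\,\#\,+^{n_3}\,\#\cdots,$$
and may end in an infinite run of $+$. Let $m_i$ be the code of the first track up to and including the position of the $i$th mark $\#$. For $i\le0$ put $m_i=n_i=0$. For $j\ge1$, the mark numbered $jd$ is \emph{wrong} if
$$P\big(m_{(j-1)d},\,n_{(j-1)d},\,n_{(j-1)d+1},\dots,n_{jd}\big)\ne0.$$
A word with no wrong mark is \emph{legal}.

\begin{claim}\label{claim}
$\theta\in A$ if and only if some atomless probability measure is concentrated on the legal words with $\xi(\omega)=\theta$.
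\end{claim}

Suppose there is such a measure. The point $\theta$ has finitely many binary expansions, so only countably many words have $\xi(\omega)=\theta$ and finitely many marks. Almost every word therefore has infinitely many marks. Take a legal one with $\xi(\omega)=\theta$, and let $\beta$ be its first track. Then $\Step(m_{\ell d},n_{\ell d},n_{(\ell+1)d})$ holds for every $\ell\ge0$. So $n_0,n_d,n_{2d},\dots$ code the successive prefixes of a single $\alpha\in\NN^\NN$, and $(\beta|\ell,\alpha|\ell)\in T$ for every $\ell$. Thus $\theta\in A$.

Conversely, let $\beta$ and $\alpha$ witness that $\theta\in A$. Write $\beta$ on the first track, and build the second track $d$ numerals at a time, with $n_{\ell d}$ the code of $\alpha|\ell$. After $\ell d$ marks at least $\ell$ letters have been written, so $\Step(m_{\ell d},n_{\ell d},n_{(\ell+1)d})$ holds. Choose $n_{\ell d+1}\in\{0,1\}$ by a fair coin. Choose the other intermediate numerals, by any fixed rule, so that $P$ vanishes. Every resulting word is legal, and distinct sequences of coin tosses give distinct words. This proves the claim.

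\medskip\noindent\emph{The system.}
The principal unknown is $F$, with $F(1)=1$. We attach $2k+1$ register machines to it by Lemma~\ref{lem:machine}, and include the equations of Lemma~\ref{lem:square}.

The first machine checks legality. After a prefix with $i$ marks, its registers hold:
\begin{itemize}
\item the numbers $n_{i-d+1},\dots,n_i$ and $m_{i-d+1},\dots,m_i$;
\item the length of the current run of $+$, and the code of the first track so far;
\item $d$ flags, of which the one numbered $i\bmod d$ is $1$ and the others are $0$.
\end{itemize}
Each letter updates these by an affine map. The output polynomial of a letter with $+$ is $1$. That of a letter with $\#$ is $1-eP^2$. Here $e$ is the flag numbered $d-1$, and $P$ is applied to $m_{i-d+1},n_{i-d+1},\dots,n_i$ and the length of the current run. So a letter outputs $1$ unless it is a wrong mark, in which case it outputs at most $0$. Choose a discount $\lambda$, call the output $\out_0$, and require
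\begin{equation}\label{eq:legal}
\out_0(F)=\frac1{1-\lambda}.
\end{equation}

For each coordinate $l\le k$ we use two more machines. They share the registers $(p,r)$, initially $(1,0)$. A letter whose $l$th bit is $b$ performs the update
$$(p,r)\mapsto(p/2,\;r+bp/2).$$
Thus $p=2^{-|w|}$, and $r$ converges to $\xi_l(\omega)$. Every composition of updates has coefficients in $[0,1]$, so the matrices $M_w$ are bounded and $1/2$ is a discount. One update increases $r$ by $p\cdot b/2$ and increases $r^2$ by $p\cdot b(r+p/4)$. We therefore take the output polynomials $b/2$ and $b(r+p/4)$, both with discount $1/2$. The sums telescope, and the outputs are $\out_l(\omega)=\xi_l(\omega)$ and $\out_l'(\omega)=\xi_l(\omega)^2$. We require
\begin{equation}\label{eq:moments}
\out_l(F)=\Id(\theta_l),\qquad\out_l'(F)=\Sq(\theta_l).
\end{equation}
The budget is any integer exceeding $3$ plus the sum of the bounds in Lemma~\ref{lem:machine}(ii).

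\medskip\noindent\emph{The system has a solution exactly when $\theta\in A$.}
Take a solution. For each $n$, the first machine has
$$\sum_{|w|=n}\sum_\sigma R_\sigma(z_w)F[w\sigma]\;\le\sum_{|u|=n+1}F[u]\;\le\;1.$$
By \eqref{eq:legal} both inequalities are equalities for every $n$. The second equality forces $F[w]=\sum_\sigma F[w\sigma]$, so the numbers $F[w]$ are the prefix probabilities of a measure $\pi$. The first forces $F[w\sigma]=0$ whenever $\sigma$ is a wrong mark, so almost every word is legal.

The interval $f_w([0,1])$ has length $\rho^{|w|}$ and $F$ is uniformly continuous, so $\pi$ has no atoms. By \eqref{eq:moments}, each $\xi_l$ has mean $\theta_l$ and variance $0$. Hence $\xi=\theta$ almost surely, and Claim~\ref{claim} gives $\theta\in A$.

In the other direction, let $\pi$ be any atomless probability measure on words. By Lemmas~\ref{lem:machine} and~\ref{lem:square}, its distribution function $F$ extends to a continuous candidate satisfying every constraint except perhaps \eqref{eq:legal} and \eqref{eq:moments}. The left sides of these are the expected outputs under $\pi$. If $\theta\in A$, the measure from Claim~\ref{claim} satisfies them as well.

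\medskip\noindent\emph{The system always has approximate solutions.}
Let $\omega$ have an expansion of $\theta$ on its first track and only $+$ on its second. The outputs on $\omega$ are exactly the right sides of \eqref{eq:legal} and \eqref{eq:moments}. Let $\pi_n$ follow $\omega$ for $n$ letters and continue with independent uniform letters. Each $\pi_n$ is atomless. Since the outputs are continuous, the errors of the corresponding candidates tend to zero.

\medskip\noindent\emph{The game.}
Apply Lemma~\ref{lem:powers}. By (a) and (d) of Lemma~\ref{lem:game}, at every $\theta$ the value is $1/2$ and Two has a finitely supported optimal strategy. So an equilibrium exists precisely when One can guarantee $1/2$. By (b), this happens precisely when $\theta\in A$.
\end{proof}

We can now classify the three problems for every choice of slopes.

\begin{theorem}\label{thm:classification}
Fix a finite set $S$ of non-zero rationals, and consider $S$-games with rational coefficients.
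\begin{enumerate}
\item If $S$ is empty, every game has an equilibrium and \DValue{} is in P.
\item If $S$ has exactly one steepness, then $\lv$ and $\uv$ are rational, and a game has an equilibrium if and only if it has a value. All three of \DValue, \EValue{} and \ENash{} are EXP-complete.
\item If $S$ has at least two steepnesses, then \DValue{} and \EValue{} are $\Pi^0_1$-complete, and \ENash{} is $\Sigma^1_1$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
If $S$ is empty, the lines cut each side of the square into polynomially many points and open intervals. Moves within the same piece are interchangeable, so we have a matrix game of polynomial size.

\medskip\noindent\emph{One steepness: the algorithm.}
Rescale the $y$ axis so that the oblique slopes are $\pm1$. Then enlarge the picture until every line, including the four sides, has the form $x=2n$, $y=2n$ or $x\pm y=2n$ with $n$ an integer. The factor needed has polynomially many bits. The \emph{type} of a move is the move itself if it is an integer, and otherwise the open interval between consecutive integers that contains it.

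Let $\delta(x)$ be the distance from $x$ to the nearest even integer. On a product of two types, one of which is a point, the winner is constant. A product of two intervals can meet the lines only along its diagonal $\delta(x)=\delta(y)$. So the winner is constant on each of the triangles $\delta(x)>\delta(y)$ and $\delta(x)<\delta(y)$.

Form a matrix game with a row for each type of One, a column for each point type of Two, and two columns $J^0,J^1$ for each interval type $J$ of Two. The entries record the winner. Where there are two triangles, $J^0$ uses the first and $J^1$ the second.

A strategy $\mu$ induces a distribution on rows. As $y\in J$ tends to either end of $J$, the payoff of $\mu$ tends to the payoff of this distribution in column $J^0$ or $J^1$. So $\lo(\mu)$ is at most the value of the matrix game. Conversely, take an optimal distribution on rows and spread each weight uniformly over its type. The payoff against $y\in J$ is then the average of the payoffs in $J^0$ and $J^1$, with weights $1-\delta(y)$ and $\delta(y)$.

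Hence $\lv$ is the value of a matrix game of exponential size, and some strategy attains it. The same holds for $\uv$, with the roles exchanged. Both are therefore rational, and computable in exponential time by linear programming. When they agree, the two strategies form an equilibrium.

\medskip\noindent\emph{One steepness: hardness.}
Following \cite{FKS,Ianovski}, we describe a computation by Horn clauses. Fix a deterministic one-tape machine for an EXP-complete language, which halts on its first cell and then idles. Write its configurations on a given input one after another, each beginning with a separator and padded to a common length $K$. Stop at the first cell of a configuration by which it must have halted.

We obtain a string $g_0\dots g_L$ over a fixed alphabet $\Gamma$, with
$$g_{j+K+1}=\Delta(g_j,g_{j+1},g_{j+2})$$
for a fixed rule $\Delta$. The binary numbers $K$ and $L$ are computable in polynomial time, as is the division of $g_0\dots g_K$ into runs of equal symbols. We may assume that $g_L$ is a particular symbol $\mathit{rej}$ exactly when the input is rejected.

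Put $h=1/(L+1)$, and place $g_j$ at the point $(j+1)h$. Introduce an unknown $E$ with $E(1)=1$ and $E(y+h)=E(y)+E(h)$ for $y\in[0,1-h]$. This forces $E(h)=h$ without any large coefficient. For each $g\in\Gamma$ take a signed unknown $G_g$. For all $g,g',g''$ and $y\in[h,1-(K+1)h]$ require
$$G_{\Delta(g,g',g'')}\big(y+(K+1)h\big)\ge G_g(y)+G_{g'}(y+h)+G_{g''}(y+2h)-2E(h).$$
Require $G_g(y)\ge E(h)$ on the interval spanned by each run of $g$ in $g_0\dots g_K$, and require $G_{\mathit{rej}}(1)\le0$. The budget is $|\Gamma|+1$.

In a solution, induction on $j$ gives $G_{g_j}((j+1)h)\ge h$, so the input is accepted. Conversely, suppose it is accepted. Take $E(y)=y$. Let $G_g$ be $h$ at the points holding $g$, zero at the other multiples of $h$, and linear in between. Its variation is at most $1$. The constraints hold at multiples of $h$, and so by linearity they hold everywhere.

The multipliers are $0$ and $1$, and the budget and coefficients are bounded. Lemma~\ref{lem:game} thus produces an $S$-game in polynomial time. We have seen that its lower value is attained, so $\lv\ge1/2$ if and only if the input is accepted. This proves that \DValue{} is EXP-hard. Lemma~\ref{lem:bid} carries the hardness over to \EValue, which here coincides with \ENash.

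\medskip\noindent\emph{Two steepnesses.}
Membership is Lemma~\ref{lem:upper}. The hardness of \ENash{} is the case $k=0$ of Theorem~\ref{thm:analytic}.

For \DValue{} we adapt the standard reduction from Hilbert's tenth problem to non-negativity of weighted automata \cite{SalomaaSoittola}. Let $P$ be an integer polynomial in $d$ variables. Use the notation of Section~\ref{sec:words} with $\Lambda=\{1,\dots,d\}$. There are $d$ registers, initially zero, and the letter $\sigma$ increments register $\sigma$. Let $\Phi$ contain the monomials of degree at most $2\deg P$, and let $\phi$ be the linear form with $\phi(\Phi(z))=P(z)^2-1$.

Choose a rational $\lambda>0$ with $\lambda d\max_\sigma\|M_\sigma\|\le1/2$. Choose a closed rational interval $J\subset(0,1)$ of positive length that misses every $f_\sigma([0,1])$, and let $t_0$ be its midpoint. The system has a vector $G$ of signed unknowns, the budget $4$, and the constraints
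$$G(t_0)=\Phi(0),\qquad G(f_\sigma(y))=\lambda M_\sigma G(y),\qquad\phi(G(y))\ge0.$$

The matrices $M_\sigma$ commute, so a weak solution has $G(f_w(t_0))=\lambda^{|w|}\Phi(z_w)$ for every $w$. As $z_w$ ranges over $\NN^d$, the last constraint shows that $P$ has no root there.

Conversely, suppose $P$ has no root in $\NN^d$. Let $\psi$ be the tent function of height $1$ on $J$. Let $\psi_w$ be $\psi\circ f_w^{-1}$ on $f_w([0,1])$ and zero elsewhere, and put
$$G=\sum_w\lambda^{|w|}\Phi(z_w)\,\psi_w.$$
Since $\|\Phi(0)\|=1$, the terms with $|w|=n$ have total variation at most $2\cdot2^{-n}$. So $G$ is continuous and within the budget. The first constraint holds because only $\psi_\varepsilon$ is non-zero at $t_0$. The second holds because $\psi_w\circ f_\sigma$ is $\psi_u$ when $w=\sigma u$, and zero otherwise. The third holds term by term.

Apply Lemma~\ref{lem:powers}. If $P$ has no root then $\lv=1/2$, by (a) and (b) of Lemma~\ref{lem:game}. If it has a root then $\lv<1/2$, by (a) and (c). So \DValue{} is $\Pi^0_1$-hard, and by Lemma~\ref{lem:bid} so is \EValue.
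\end{proof}

\begin{corollary}\label{cor}
Suppose $S$ has at least two steepnesses. Each of the following holds for $S$-games with an open winning region and value $1/2$.
\begin{enumerate}
\item Some rational family with a single parameter has an existence set that is not Borel.
\item There is a constant $m$ such that \ENash{} is $\Sigma^1_1$-complete for rational games with at most $m$ inequalities.
\item Some rational game has equilibria, but none in which the distribution function of Player One, restricted to the rationals, is hyperarithmetical.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first statement, apply Theorem~\ref{thm:analytic} to a $\Sigma^1_1$ set that is not Borel. For the second, apply it to $\{1/(e+2):e\in X\}$, where $X\subseteq\NN$ is $\Sigma^1_1$-complete.

For the third, take $k=0$ and a decidable tree $T$ with infinite paths but no hyperarithmetical one. An equilibrium strategy $\mu$ guarantees $1/2$, so it avoids the unused points and yields a solution of the system. The numbers $F[w]$ can be read off from its distribution function at rational points. Almost every word has infinitely many marks, so each $w$ with $F[w]>0$ has a proper extension $u$ that ends in a mark and has $F[u]>0$. Repeatedly taking the first such extension produces a legal word with infinitely many marks. This word is arithmetical in the distribution function of $\mu$, and it spells out a path of $T$.
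\end{proof}

The first statement limits what any existence theorem for discontinuous games can achieve. A first-order statement of real arithmetic about the moves of a polygon game, or about mixtures of a bounded number of moves, defines a semialgebraic set of parameters. Countable conjunctions and disjunctions of such statements, however deeply nested, define Borel sets. No condition built in this way is both necessary and sufficient for a mixed equilibrium to exist.

\section{Future directions}

The constant in Corollary~\ref{cor} comes from a Diophantine equation and is very large. It would be interesting to know how few edges suffice, and whether the phenomenon reaches games that are studied for their own sake, such as Blotto games with both additive and multiplicative handicaps.

Our algorithm for one steepness depends on a common denominator for the coefficients. With irrational offsets there is no finite grid to fold the game onto. We do not know which existence sets arise from families with one steepness, nor whether they are all Borel.

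\end{document}
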